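\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{v^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Quadratic Bounds for the Softmax Loss\\ via Gaussian Mode Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

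\begin{document}
\maketitle

\begin{abstract}
Global quadratic upper bounds on the logistic and softmax losses are a standard tool in optimization and variational inference. For two labels, the tightest bound has a closed form. For $n$ labels, the known extensions of this formula can overestimate the curvature by a factor of $n/\log n$. We determine the complexity of finding the tightest bound, which is also the optimal sub-Gaussian variance proxy matrix of a distribution on $n$ points. We first give a randomized algorithm that computes a $(1+\eps)$-optimal bound in any dimension. It runs in polynomial time for every fixed $\eps$, and in time $n^{O(\log\log n)}$ for $\eps=1/\poly(n)$. We then show that the exponent $\log\log n$ is optimal under the randomized Exponential Time Hypothesis (ETH). The proofs give the same tight exponent for finding the mode of a Gaussian kernel density estimate, which answers a question of Luo, Musco and Widdershoven. For that problem we also show that polynomial time achieves the approximation factor $n^{\delta}$ for every $\delta>0$, but not $n^{o(1)}$ under Gap-ETH.
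\end{abstract}

\section{Introduction}\label{sec:intro}

Multiclass logistic regression and other log-linear models are trained with the softmax loss. Given features $x_1,\dots,x_n\in\R^d$ and offsets $z_1,\dots,z_n\in\R$, one for each label, this loss equals $\ell(\theta)\triangleq\log\sum_{i}\exp(z_i+\ip{\theta}{x_i})$ up to a linear term. A positive semi-definite matrix $A$ is a \emph{quadratic bound} at $\theta$ if
\begin{equation}\label{eq:bound}
\ell(\theta+v)\le \ell(\theta)+\ip{\nabla\ell(\theta)}{v}+\tfrac12 v^\top Av\qquad\text{for all }v\in\R^d .
\end{equation}
A Newton step that uses $A$ in place of the Hessian never increases the loss. In Bayesian inference, \eqref{eq:bound} replaces the likelihood by a Gaussian factor and gives a lower bound on the evidence. Both uses call for a small $A$. For example, if $v$ is a centered Gaussian with covariance $W$, then the expected slack in \eqref{eq:bound} is $\frac12\tr(WA)$ plus a term that does not depend on $A$.

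For $n=2$ the problem is solved. The bound of Jaakkola and Jordan \cite{JJ00} is the smallest possible \cite{dLL09}, and its coefficient is the sub-Gaussian variance proxy of a Bernoulli variable \cite{KS98}. For $n>2$, several closed forms have been proposed \cite{Boh92,Bou07,JC12,BM15}, and they remain in use \cite{TNB+26}.

These multiclass bounds do not inherit the optimality of the binary one, and their curvature can be too large by a factor of $\Omega(n/\log n)$ (Remark~\ref{rem:closed}). The difficulty is that checking \eqref{eq:bound}, even for one matrix, requires the global maximum of a non-concave function of $d$ variables. \emph{Can a nearly optimal quadratic bound be computed efficiently for any number of labels and in any dimension?} We show that it can, and we identify how the running time must grow when high accuracy is required.

\subsection{Algorithms for the Optimal Bound}

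We measure $A$ by $\tr(WA)$ or by $\lambda_{\max}(WA)$, for a given $W\succ0$. In Section~\ref{sec:bounds} we compute a quadratic bound whose cost is within a factor $1+\eps$ of the minimum in time
\[
n^{O(\min\{\log(1/\eps),\ \log\log(n/\eps)\})}\cdot\poly(\text{input length}).
\]
To our knowledge this is the first polynomial-time approximation scheme for the problem, and the first for the variance proxy of a finite point set in high dimension.

\textbf{Reduction to Mode Finding.} Inequality \eqref{eq:bound} says that a certain mixture of $n$ Gaussians attains its global maximum at the origin. In Section~\ref{sec:mode} we therefore study how to find the mode of such a mixture. At the mode, the posterior distribution of the centers is sub-Gaussian and has total variance at most $2\log n$. We use this twice. It lets a sampling step halve the distance to the mode with probability $1/\poly(n)$, however small that distance already is. It also leaves only $O(\log n)$ directions near the mode in which the log-density can fail to be strongly concave.

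\subsection{Matching Lower Bounds}

For $\eps=1/\poly(n)$ our running time is $n^{O(\log\log n)}$. In Section~\ref{sec:lower} we prove that time $n^{o(\log\log n)}$ would contradict the randomized ETH. Under this hypothesis the problem has no fully polynomial approximation scheme, and yet it is not NP-hard.

\textbf{Kernel Density Estimates.} Both bounds also hold for finding the mode of a Gaussian kernel density estimate. Earlier algorithms in high dimension take time $\exp(\poly(\eps^{-1}\log n))$ \cite{LLM+21,LMW23}. Luo, Musco and Widdershoven \cite{LMW23} proved hardness for the box kernel and left the Gaussian kernel open. In addition to the tight exponent, we determine what polynomial time can achieve under Gap-ETH: every factor $n^\delta$ with $\delta>0$, and no factor $n^{o(1)}$.

\section{Related Work}

B\"ohning \cite{Boh92} gave a quadratic bound that does not depend on $\theta$. Bouchard \cite{Bou07} and Jebara and Choromanska \cite{JC12} apply the binary bound repeatedly, and Browne and McNicholas \cite{BM15} use the strong convexity of the conjugate function. Ganesh et al.\ \cite{GHST23} derive the binary bound from the variance proxy of a Bernoulli variable, and we use the same correspondence in higher dimension. For equally likely labels, the sum-of-squares certificates of Diakonikolas et al.\ \cite{DHPT25}, applied to the moments of order up to $\log n$, approximate the variance proxy within a universal constant in quasi-polynomial time. In contrast to our result, the largest directional \emph{fourth moment} of a point set has no polynomial-time constant-factor approximation under ETH \cite{BBH+12}.

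Closest to our algorithm is the work of Lee et al.\ \cite{LLM+21}. They find modes by reducing the dimension at random and then solving polynomial inequalities. We borrow the second idea. Our sampling step combines mean shift \cite{FH75} with Maurey's empirical method \cite{Pis81} and a change of measure. Searching exhaustively over a few top eigendirections is familiar from subspace enumeration \cite{ABS15}. In the lower bound, we pack Boolean variables into a larger alphabet, as is common for slightly superexponential problems \cite{LMS18}. We also perturb a flat mixing density by sinusoids, a device that Polyanskiy and Wu \cite{PW20} used to build univariate mixtures with many modes.

\section{Preliminaries}\label{sec:prelim}

Appendix~\ref{app:notation} collects notation and the standard results that we use. Throughout, $n\ge2$ and the $x_i$ are not all equal. Let $p_i\propto\exp(z_i+\ip{\theta}{x_i})$ be the softmax probabilities at $\theta$, let $\bar x=\sum_ip_ix_i$, and let
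\[
\Lambda(v)\triangleq\log\sum_{i}p_i\exp\ip{v}{x_i-\bar x}.
\]
Then $\ell(\theta+v)=\ell(\theta)+\ip{\nabla\ell(\theta)}{v}+\Lambda(v)$, so \eqref{eq:bound} depends only on the pairs $(p_i,x_i)$. We take these as the input.

\begin{definition}
The set of quadratic bounds is $\cQ\triangleq\{A\succeq0:\Lambda(v)\le\frac12v^\top Av\text{ for all }v\}$. The \emph{variance proxy} is $\sigma^2\triangleq\min\{s:sI\in\cQ\}$. Given $W\succ0$, $\cost(A)$ denotes either $\tr(WA)$ or $\lambda_{\max}(WA)$, and $\OPT\triangleq\min_{A\in\cQ}\cost(A)$.
\end{definition}

For $W=I$ and the second cost, $\OPT=\sigma^2$. Next, for weights $w_i>0$, define
\[
\Phi(v)\triangleq\log\sum_iw_ie^{-\|v-x_i\|^2/2}.
\]
Up to a constant, this is the log-density of a Gaussian mixture. With equal weights the mixture is a kernel density estimate (KDE). A \emph{mode} $\vs$ is a global maximizer of $\Phi$. We write $\Phi^\star=\Phi(\vs)$ and $\Delta(v)=\Phi^\star-\Phi(v)$, so that $v$ approximates the largest density within the factor $e^{\Delta(v)}$. The two problems are linked as follows:
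\begin{equation}\label{eq:link}
\text{if }\bar x=0\text{ and }w_i=p_ie^{\|x_i\|^2/2},\quad\text{then}\quad\Phi(v)=\Lambda(v)-\tfrac12\|v\|^2 .
\end{equation}

Inputs are rational and have total bit length $L$. We describe the algorithms in exact arithmetic. Their tests all have slack, so it suffices to compute elementary functions and spectral decompositions to $\poly(L,\log(1/\eps))$ bits, with the weights stored as logarithms. The failure probability is $\beta$, and $\poly(L)$ hides a factor polynomial in $\log(1/\beta)$.

\begin{definition}[\cite{IP01,Din16,MR17}]\label{def:eth}
\emph{Randomized ETH} states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. \emph{Randomized Gap-ETH} states that the same holds, for some constants $\xi\in(0,1)$ and $\tau\ge1$, under the following promise: each variable occurs in at most $\tau$ clauses, and either the formula is satisfiable or every assignment violates at least $\xi N$ clauses.
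\end{definition}

Gap-ETH is usually stated for formulas with $O(N)$ clauses. The form above follows by the linear-size reduction of \cite{PY91}.

\section{Finding the Mode of a Gaussian Mixture}\label{sec:mode}

Let $q_v(i)=w_i\exp(-\frac12\|v-x_i\|^2-\Phi(v))$ be the posterior probability of component $i$ at $v$. We write $\E_v$ for the expectation over $X=x_i$ with $i\sim q_v$. The mean shift iteration $v\leftarrow\E_vX$ increases $\Phi$, but it may stop at a local maximum. The next lemma describes what is special about a global one.

\begin{lemma}\label{lem:basic}
Let $\vs$ be a mode. For all $u,v\in\R^d$:
\begin{enumerate}
\item $\E_v\exp\ip{u}{X-v}\le\exp(\Delta(v)+\frac12\|u\|^2)$.
\item $\E_v\|X-v\|^2\le2\log n+2\Delta(v)$.
\item $\E_{\vs}X=\vs$, and $\KL(q_{\vs}\|q_v)+\Delta(v)=\frac12\|v-\vs\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm Description}

By Part 2, some center $x_i$ lies within $r_0\triangleq\sqrt{2\log n}$ of $\vs$. Suppose we have a point $v$ within distance $r$ of $\vs$. The average of about $r^{-2}\log n$ samples from $q_{\vs}$ would be within $r/2$. We can only sample from $q_v$, and by Part 3 this costs at most $r^2/2$ in divergence per sample. The powers of $r$ cancel, so \emph{the total divergence is $O(\log n)$ at every scale}. Algorithm~\ref{alg:shift} repeats this step.

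\begin{algorithm}[h]
\caption{Sampled Mean Shift}\label{alg:shift}
\begin{algorithmic}[1]
\State Input: point $v$, radius $r\in(0,r_0]$, number of steps $J$.
\For{$j=1,\dots,J$}
\State Draw $k=\lceil16r^{-2}\log n\rceil$ independent indices $i_1,\dots,i_k$ from $q_v$.
\State $v\leftarrow\frac1k(x_{i_1}+\dots+x_{i_k})$ and $r\leftarrow r/2$.
\EndFor
\State Output $v$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
If the input of Algorithm~\ref{alg:shift} satisfies $\|v-\vs\|\le r$, then its output is within $2^{-J}r$ of $\vs$ with probability at least $n^{-20J}$.
\end{lemma}

Halving all the way to accuracy $1/n$ would take time $n^{\Theta(\log n)}$. We therefore stop at distance $1/\poly(\log n)$ and switch to Algorithm~\ref{alg:local}. At that distance, mean shift is a contraction outside the top $O(\log n)$ eigendirections of the posterior covariance. We let it determine the other coordinates, and we maximize the resulting function of $O(\log n)$ variables through a polynomial approximation. The parameters are
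\begin{equation}\label{eq:params}
C_0=128^3,\qquad\rho=\frac1{4C_0},\qquad m=\min\{d,\lceil8\log n+4\rceil\},\qquad r_1=\frac{\rho}{40m^2}.
\end{equation}

\begin{algorithm}[h]
\caption{Local Solver}\label{alg:local}
\begin{algorithmic}[1]
\State Input: point $v_0$, accuracy $\eps$. Set $D=\lceil\log_2(12/\eps)\rceil$.
\State Let $U\in\R^{d\times m}$ hold the top $m$ orthonormal eigenvectors of the covariance of $X$ under $q_{v_0}$. Set $\Pi=I-UU^\top$.
\State For $a\in\R^m$, define $u_0(a)=Ua$ and $u_{j+1}(a)=Ua+\Pi\,\E_{v_0+u_j(a)}[X-v_0]$.
\State Evaluate $\phi(a)=\Phi(v_0+u_D(a))-\Phi(v_0)$ on the regular grid with $(D+1)^m$ points in $[-r_1,r_1]^m$.
\State Interpolate these values by a polynomial $P$ of degree at most $D$ in each variable.
\State Find $\hat a$ that maximizes $P$ on $[-r_1,r_1]^m$ up to an additive error $2^{-D}$.
\State Output $v_0+u_D(\hat a)$.
\end{algorithmic}
\end{algorithm}

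\begin{lemma}\label{lem:local}
Let $\eps\in(0,1/10]$. If $\|v_0-\vs\|\le r_1$, then Algorithm~\ref{alg:local} outputs $v$ with $\Delta(v)\le\eps$ in time $n^{O(\log\log(n/\eps))}\poly(L)$.
\end{lemma}

\subsection{Approximation Guarantees}

\begin{theorem}\label{thm:mode}
Let $\delta,\eps\in(0,1/10]$. There are randomized algorithms that, given any centers and weights, output with probability at least $1-\beta$:
\begin{enumerate}
\item a point with $\Delta(v)\le\delta\log n$, in time $n^{O(\log(1/\delta))}\poly(L)$;
\item a point with $\Delta(v)\le\eps$, in time $n^{O(\log\log(n/\eps))}\poly(L)$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:mode}.

\begin{remark}[Comparison with \cite{LLM+21,LMW23}]
For a constant factor, the running time in \cite{LLM+21} is $O(nd)+(\log n)^{O(\log^3n)}$, whereas Part 2 gives $(\log n)^{O(\log n)}\poly(L)$. The exponents in \cite{LLM+21,LMW23} grow polynomially in $1/\eps$, as does the dimension of their random projections. In Algorithm~\ref{alg:local} the number of variables does not depend on $\eps$.
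\end{remark}

\section{Optimal Quadratic Bounds using Mode Finding}\label{sec:bounds}

We center the features so that $\bar x=0$ and use the mixture in \eqref{eq:link}. Then $I\in\cQ$ if and only if $\Phi^\star=0$. A violation of the bound could occur very close to the origin, where $\Phi$ is too small to measure. The next lemma shows that a relative violation always produces an absolute one.

\begin{lemma}\label{lem:gap}
Let $c_1=1/(16C_0^2)$ and $\eps\in(0,1]$. If $\sigma^2>1+\eps$, then $\Phi^\star\ge c_1\eps^3$.
\end{lemma}

Theorem~\ref{thm:mode} can therefore find violations. For constant $\eps$ there is a faster way. To exhibit a violation we only need to locate $\vs$ up to a small \emph{fraction of its norm}. Either the origin or one of the centers is already within distance $\min\{\|\vs\|,r_0\}$ of $\vs$, so $O(\log(1/\eps))$ halvings suffice. Define
\[
\kappa\triangleq\min\{\log(1/\eps),\ \log\log(n/\eps)\}.
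\]

\begin{lemma}\label{lem:test}
For $\eps\in(0,1/10]$ there is a randomized test with running time $n^{O(\kappa)}\poly(L)$ that either accepts or returns $v\ne0$ with $\Lambda(v)\ge\frac{1-\eps}2\|v\|^2$. If $\sigma^2>1+\eps$, it accepts with probability at most $\beta$.
\end{lemma}

After a linear change of the features, this test applies to any positive definite matrix. It is then an approximate separation oracle for the convex set $\cQ$, and the ellipsoid method gives our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $(p_i,x_i)_{i\in[n]}$, $W\succ0$, either of the two costs, and $\eps\in(0,1/10]$, runs in time $n^{O(\kappa)}\poly(L)$ and outputs a matrix $A$ such that, with probability at least $1-\beta$,
\[
A\in\cQ\qquad\text{and}\qquad\cost(A)\le(1+\eps)\,\OPT .
\]
In particular, it approximates the variance proxy $\sigma^2$ within the factor $1+\eps$.
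\end{theorem}

The proofs for this section are in Appendix~\ref{app:bounds}.

\begin{remark}[Comparison with closed forms]\label{rem:closed}
The bounds of \cite{Boh92,JC12,BM15} have the form $\sum_{i,j}B_{ij}x_ix_j^\top$, where $B$ depends only on $p$ and is a quadratic bound for the one-hot features. Every rule of this form can be far from optimal. Let $p$ be uniform and $n\ge4$. Testing $B$ at $v=2(\log n)e_i$ gives $B_{ii}\ge1/(4\log n)$. For independent random signs $x_i\in\{\pm1\}$, the rule therefore has expected curvature $\tr B\ge n/(4\log n)$, while $\sigma^2\le1$ by Hoeffding's lemma. That lemma also gives the bound $\max_i\|x_i\|^2I$, which can be too large by a factor of order $\log(1/\min_ip_i)$ already for $n=2$.
\end{remark}

\begin{remark}
Even for $\eps=2^{-\poly(L)}$, the running times in Theorems~\ref{thm:mode} and~\ref{thm:main} are $\exp(O(\log^2L))$. Hence neither approximation problem is NP-hard at this accuracy, unless NP has randomized quasi-polynomial-time algorithms.
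\end{remark}

\section{Lower Bounds}\label{sec:lower}

We encode a formula with $N$ variables in about $N/b$ real coordinates, each of which carries $b$ bits. Resolving $2^b$ values in one coordinate requires frequencies up to $2^b$, and Gaussian smoothing damps these by $\exp(-O(4^b))$. The formula thus appears as a faint ripple on a flat density. The next lemma realizes such a density as a KDE whose number of centers is \emph{only singly exponential in the dimension}, regardless of $b$. Let $Z\sim\mathcal N(0,I_d)$.

\begin{lemma}\label{lem:discrete}
Let $d\ge2$, let $h:\R^d\to[e^{-d},e^d]$ be measurable, and let $f(v)=\E h(v+Z)$. Draw $n=\lceil e^{46d}\rceil$ independent points from the density proportional to $h$ on the ball of radius $6\sqrt d$, and round them to points $x_i$ at distance at most $e^{-22d}$. With probability at least $1-e^{-d}$, a positive multiple $\hat f$ of $\sum_ie^{-\|v-x_i\|^2/2}$ satisfies
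\[
\hat f(v)\le f(v)+e^{-2d}\ \text{ for all }v,\qquad\hat f(v)\ge f(v)-e^{-2d}\ \text{ for }\|v\|\le\sqrt d .
\]
\end{lemma}

Taking $b$ of order $\log N$ gives $n=2^{O(N/\log N)}$, which leads to the following result.

\begin{theorem}\label{thm:eth}
Assume randomized ETH. Fix $\alpha\in(0,1)$ and let $\eps=\exp(-(\log n)^\alpha)$. Neither of the following tasks can be solved with probability $3/4$ in time $n^{o(\log\log n)}\poly(L)$, even for $d=O(\log n)$:
\begin{enumerate}
\item finding a point with $\Delta(v)\le\eps$ for a Gaussian KDE;
\item approximating $\OPT$ within the factor $1+\eps$, for $W=I$ and either cost.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound carries over to all smaller $\eps$. With Theorems~\ref{thm:mode} and~\ref{thm:main}, both tasks have complexity $n^{\Theta(\log\log n)}$ whenever $\log(1/\eps)=(\log n)^{\Theta(1)}$. This range includes $\eps=n^{-c}$ for every constant $c>0$.
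\end{remark}

Taking $b$ constant, and letting the ripples of different clauses multiply, rules out much coarser approximations of the mode.

\begin{theorem}\label{thm:gapeth}
Assume randomized Gap-ETH. There is $c>0$ such that, for every sufficiently small $\delta>0$, no algorithm with running time $O(n^{c\log\log(1/\delta)})$ finds with probability $3/4$ a point with $\Delta(v)\le\delta\log n$ for every Gaussian KDE with $L=O(n\log^2n)$. In particular, no polynomial-time algorithm achieves a factor $n^{o(1)}$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:lower}.

\section{Future Directions}

The optimal quadratic bound has a polynomial-time approximation scheme, and at inverse polynomial accuracy its complexity is $n^{\Theta(\log\log n)}$ under randomized ETH. Our results leave open the best exponent at coarse accuracy. For the factor $n^\delta$ in mode finding, it lies between orders $\log\log(1/\delta)$ and $\log(1/\delta)$. The constants in our exponents are large, so a practical algorithm with a constant-factor guarantee would be valuable. Finally, our bound is valid with high probability but comes without a certificate, and we do not know whether short certificates exist for every fixed $\eps$.

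\appendix

\section{Notation and Standard Results}\label{app:notation}

Logarithms are natural unless a base is given. We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ and $\C^d$, and for the induced norm of matrices and multilinear forms. On $\C^d$, $\ip uv=\sum_lu_lv_l$ is the bilinear extension of the inner product.

\begin{fact}[Data processing]\label{fact:kl}
For probability measures $\nu,\nu'$ and an event $\mathcal E$, $\KL(\nu\|\nu')\ge\nu(\mathcal E)\log(1/\nu'(\mathcal E))-\log2$.
\end{fact}

\begin{fact}[\cite{Ren92}]\label{fact:renegar}
Consider $s$ polynomial inequalities of degree at most $k\ge2$ in $m$ real variables, with integer coefficients of at most $l$ bits. Whether they have a common solution can be decided in $(sk)^{O(m)}\poly(l)$ bit operations.
\end{fact}

\begin{fact}[Ellipsoid method \cite{GLS88}]\label{fact:ellipsoid}
Let $\mathcal K\subseteq\R^k$ lie in a known ball of radius $r$, and let $0<\eta\le r/2$. Suppose that each point queried by the ellipsoid method is answered by a hyperplane separating it from $\mathcal K$. After $O(k^2\log(r/\eta))$ such answers, and polynomial additional work, the method certifies that $\mathcal K$ contains no ball of radius $\eta$.
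\end{fact}

\begin{fact}[\cite{McD89}]\label{fact:mcd}
If $F$ is a function of $d$ independent variables that changes by at most $c$ when one variable changes, then $\log\E e^{t(F-\E F)}\le t^2c^2d/8$ for all $t\in\R$.
\end{fact}

\section{Appendix of Section~\ref{sec:mode}}\label{app:mode}

\subsection{Proof of Lemma~\ref{lem:basic}}

Expanding $\|v+u-x_i\|^2$ gives
\begin{equation}\label{eq:tilt}
\Phi(v+u)=\Phi(v)-\tfrac12\|u\|^2+\log\E_ve^{\ip{u}{X-v}},\qquad
q_{v+u}(i)=\frac{q_v(i)\,e^{\ip{u}{x_i-v}}}{\E_ve^{\ip{u}{X-v}}}.
\end{equation}
Part 1 follows from $\Phi(v+u)\le\Phi^\star$.

For Part 2, note that $\log w_i\le\Phi(x_i)\le\Phi^\star$. By the definition of $q_v$,
\[
\tfrac12\|x_i-v\|^2=\log w_i-\Phi(v)+\log\frac1{q_v(i)}\le\Delta(v)+\log\frac1{q_v(i)}.
\]
We average over $i\sim q_v$ and bound the entropy of $q_v$ by $\log n$.

For Part 3, \eqref{eq:tilt} gives $\nabla\Phi(v)=\E_vX-v$, which vanishes at $\vs$. Let $u=v-\vs$. Applying both identities in \eqref{eq:tilt} at $\vs$ gives
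\[
\KL(q_{\vs}\|q_v)=\log\E_{\vs}e^{\ip{u}{X-\vs}}-\E_{\vs}\ip{u}{X-\vs}=\Phi(v)-\Phi^\star+\tfrac12\|u\|^2.\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:halve}}

It suffices to treat one step and multiply the conditional probabilities. Let $\nu=q_{\vs}^{\otimes k}$ and $\nu'=q_v^{\otimes k}$. Let $\mathcal E$ be the event that the average $v'$ of the $k$ points satisfies $\|v'-\vs\|\le r/2$. By Parts 2 and 3 of Lemma~\ref{lem:basic},
\[
\E_\nu\|v'-\vs\|^2\le\frac{2\log n}k\le\frac{r^2}8 .
\]
Markov's inequality gives $\nu(\mathcal E)\ge1/2$. By Part 3 and $r^2\le2\log n$,
\[
\KL(\nu\|\nu')\le kr^2/2\le8\log n+r^2/2\le9\log n .
\]
Fact~\ref{fact:kl} now gives $\log(1/\nu'(\mathcal E))\le18\log n+2\log2\le20\log n$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

We first show that a sub-Gaussian cumulant function is analytic on a ball whose radius does not depend on the dimension.

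\begin{lemma}\label{lem:analytic}
Let $Y$ be a finitely supported random vector with $\E e^{\ip uY}\le e^{1+\|u\|^2/2}$ for all $u\in\R^d$. Then $\psi(u)=\log\E e^{\ip uY}$ is holomorphic near the ball $\{u\in\C^d:\|u\|\le1/32\}$, and $|\psi|\le1$ on this ball. Moreover, $\|\nabla^3\psi(u)\|\le C_0$ for all complex $u$ with $\|u\|\le1/128$.
\end{lemma}

\begin{proof}
For real $a$ with $\|a\|\le1$ we have $\E e^{|\ip aY|}\le2e^{3/2}<9$. Splitting into real and imaginary parts and using Cauchy--Schwarz gives $\E e^{|\ip uY|}\le9$ for complex $u$ with $\|u\|\le1/2$. By convexity, $e^{s}-1\le(e^{16s}-1)/16$ for $s\ge0$. Hence, for $\|u\|\le1/32$,
\[
|\E e^{\ip uY}-1|\le\E e^{|\ip uY|}-1\le\tfrac{9-1}{16}=\tfrac12 .
\]
The principal logarithm is therefore holomorphic there and has modulus at most $\log2$. For $\|u\|\le1/128$ and complex unit vectors $a_1,a_2,a_3$, Cauchy's estimate for $t\mapsto\psi(u+\sum_lt_la_l)$ on the polydisc $|t_l|\le1/128$ gives $|\nabla^3\psi(u)[a_1,a_2,a_3]|\le128^3$.
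\end{proof}

Let $Y=X-v_0$ with $X$ drawn from $q_{v_0}$. By Lemma~\ref{lem:basic}, $\Delta(v_0)\le r_1^2/2\le1/2$, so Lemma~\ref{lem:analytic} applies to $Y$. By \eqref{eq:tilt}, for real $u$,
\[
\Phi(v_0+u)-\Phi(v_0)=\psi(u)-\tfrac12\ip uu,\qquad\E_{v_0+u}[X-v_0]=\nabla\psi(u).
\]
Thus $u_{j+1}(a)=Ua+\Pi\nabla\psi(u_j(a))$, and this formula also makes sense for complex $a$. The point $u^\star=\vs-v_0$ satisfies $\nabla\psi(u^\star)=u^\star$ and $\|u^\star\|\le r_1$.

\textbf{Step 1: Contraction.} The covariance $S=\nabla^2\psi(0)$ has trace at most $2\log n+1$, by Part 2 of Lemma~\ref{lem:basic}. The choice of $m$ gives $\|\Pi S\|<1/4$. For complex $u$ with $\|u\|\le\rho$,
\[
\|\Pi\nabla^2\psi(u)\|\le\|\Pi S\|+C_0\rho\le\tfrac12 .
\]
So $\Pi\nabla\psi$ is $\frac12$-Lipschitz on this ball. If $\|a\|\le\rho/4$ and $\|u_j(a)\|\le\rho$, then
\[
\|u_{j+1}(a)\|\le\|a\|+\|\Pi u^\star\|+\tfrac12\|u_j(a)-u^\star\|\le\tfrac34\rho+\tfrac32r_1\le\rho .
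\]
By induction all iterates stay in the ball. Hence $\phi$ is holomorphic on $\{a\in\C^m:\|a\|<\rho/4\}$, and $|\phi|\le2$ there.

Let $a^\star=U^\top u^\star$, which lies in $[-r_1,r_1]^m$. For $a=a^\star$, the point $u^\star$ is a fixed point of the iteration. Therefore $\|u_D(a^\star)-u^\star\|\le2^{-D}r_1$, and Part 3 of Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:astar}
\Delta(v_0+u_D(a^\star))\le2^{-D}.
\end{equation}

\textbf{Step 2: Interpolation.} Write $\phi(a)=\sum_{\mathbf k}c_{\mathbf k}a^{\mathbf k}$, where $\mathbf k$ ranges over multi-indices. The open polydisc of radius $\rho/(4m)$ lies in the domain of $\phi$, so $|c_{\mathbf k}|\le2(4m/\rho)^{|\mathbf k|}$.

Let $\mathcal I$ denote univariate interpolation at the $D+1$ nodes in $[-r_1,r_1]$. It reproduces $t^k$ for $k\le D$. For $k>D$ and $|t|\le r_1$, the Lagrange remainder formula gives
\[
|t^k-\mathcal I t^k|\le\binom k{D+1}r_1^{k-D-1}(2r_1)^{D+1}\le(4r_1)^k .
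\]
Thus $|\mathcal It^k|\le(5r_1)^k$ for every $k\ge0$. The tensor product interpolant of $a^{\mathbf k}$ is then at most $(5r_1)^{|\mathbf k|}$ in absolute value on the cube, and it equals $a^{\mathbf k}$ when $|\mathbf k|\le D$. There are at most $m^k$ multi-indices of total degree $k$. By \eqref{eq:params}, on the cube,
\[
|\phi-P|\le\sum_{k>D}m^k\cdot2\Big(\frac{4m}\rho\Big)^k\cdot2(5r_1)^k=4\sum_{k>D}2^{-k}=4\cdot2^{-D}.
\]
Interpolation amplifies errors in the node values by at most $2^{\poly(m,D)}$. We may therefore round these values to $\poly(m,D)$ bits and still have $|\phi-P|\le5\cdot2^{-D}$. It follows that $\phi(\hat a)\ge\phi(a^\star)-11\cdot2^{-D}$. With \eqref{eq:astar}, the output satisfies $\Delta\le12\cdot2^{-D}\le\eps$.

\textbf{Step 3: Running time.} The polynomial $P$ has degree at most $mD$. After clearing denominators, its coefficients have $\poly(m,D)$ bits. By Fact~\ref{fact:renegar}, we can decide in time $(mD)^{O(m)}$ whether $\{P\ge t\}$ meets a box described by $\poly(m,D)$ bits. Binary search finds a feasible $t$ within $2^{-D-1}$ of the maximum. We then repeatedly bisect the longest side of the box, keeping a half that meets $\{P\ge t\}$. The Lipschitz constant of $P$ on the cube is $2^{\poly(m,D)}$. So after $\poly(m,D)$ bisections, any point of the box can serve as $\hat a$.

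Forming $P$ takes time $(D+1)^{O(m)}\poly(L)$. Since $m=O(\log n)$, the total is $(mD)^{O(m)}\poly(L)=n^{O(\log\log(n/\eps))}\poly(L)$. \qed

\subsection{Proof of Theorem~\ref{thm:mode}}

For each $i$, run Algorithm~\ref{alg:shift} from $(x_i,r_0)$ independently $\lceil n^{20J}\log(1/\beta)\rceil$ times. Each step draws $O(4^J)$ samples, so this takes time $n^{O(J)}\poly(L)$. Some $x_i$ is within $r_0$ of $\vs$. By Lemma~\ref{lem:halve}, with probability at least $1-\beta$ some output $v$ is within $2^{-J}r_0$ of $\vs$. By Part 3 of Lemma~\ref{lem:basic}, it satisfies $\Delta(v)\le4^{-J}\log n$.

For Part 1, take $J=\lceil\log_4(1/\delta)\rceil$ and return the output with the largest $\Phi$. For Part 2, take $J=\lceil\log_2(r_0/r_1)\rceil=O(\log\log(n/\eps))$. Apply Algorithm~\ref{alg:local} to every output, and abandon any run that exceeds the time bound of Lemma~\ref{lem:local}. Return the result with the largest $\Phi$. \qed

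\section{Appendix of Section~\ref{sec:bounds}}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:gap}}

We may assume $\Phi^\star\le1$. Then Lemma~\ref{lem:analytic} applies to the distribution $p$ on the features, with $\psi=\Lambda$. Since $\sigma^2>1+\eps$, there are a unit vector $a$ and $t>0$ such that the function $\lambda(s)\triangleq2\Lambda(sa)/s^2$ satisfies $\lambda(t)>1+\eps$. Note that $\Phi(sa)=(\lambda(s)-1)s^2/2$.

Let $t_0=\eps/(2C_0)$. If $t\ge t_0$, then $\Phi(ta)\ge\eps t_0^2/2$. Otherwise we use Taylor's theorem. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$,
\[
|\lambda(s)-a^\top\nabla^2\Lambda(0)a|\le C_0s/3\le\eps/6\qquad\text{for }0<s\le t_0 .
\]
Hence $\lambda(t_0)\ge\lambda(t)-\eps/3\ge1+\eps/2$. In both cases $\Phi^\star\ge\eps t_0^2/4=c_1\eps^3$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

The test generates a list of candidates. It returns a candidate $v$ with $\Phi(v)+\frac\eps2\|v\|^2\ge c_1\eps^3/4$ if there is one, and accepts otherwise. Since $\Phi(0)=0$, a returned vector is nonzero, and by \eqref{eq:link} it satisfies the stated inequality. Suppose that $\sigma^2>1+\eps$, so that $\Phi^\star\ge c_1\eps^3$ by Lemma~\ref{lem:gap}. We give two ways to generate the list, and the test uses the faster one.

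The first applies Part 2 of Theorem~\ref{thm:mode} with accuracy $c_1\eps^3/2$. With probability $1-\beta$ it finds $v$ with $\Phi(v)\ge c_1\eps^3/2$. It takes time $n^{O(\log\log(n/\eps))}\poly(L)$.

For the second, Part 3 of Lemma~\ref{lem:basic} gives $\|\vs\|^2\ge2\Delta(0)=2\Phi^\star\ge c_1\eps^3$. Consider the starting pairs
\[
(x_i,r_0)\ \text{ for }i\in[n],\qquad(0,2^{-j}r_0)\ \text{ for }j\ge0\text{ with }4^{-j}r_0^2\ge c_1\eps^3 .
\]
One of these pairs $(v,r)$ satisfies $\|v-\vs\|\le r\le2\|\vs\|$. It is of the first kind if $\|\vs\|>r_0$, and of the second kind otherwise. Let $J=\lceil\log_2(4/\sqrt\eps)\rceil$, and run Algorithm~\ref{alg:shift} from each pair $\lceil n^{20J}\log(1/\beta)\rceil$ times.

By Lemma~\ref{lem:halve}, with probability $1-\beta$ some output satisfies $\|v-\vs\|\le\frac12\sqrt\eps\,\|\vs\|$. Then $\|v\|\ge\|\vs\|/2$, so $\|v-\vs\|^2\le\eps\|v\|^2$. Part 3 of Lemma~\ref{lem:basic} gives
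\[
\Phi(v)\ge\Phi^\star-\tfrac12\|v-\vs\|^2\ge c_1\eps^3-\tfrac\eps2\|v\|^2,
\]
so the test does not accept. There are $n+O(\log(n/\eps))$ starting pairs, and each step draws $\poly(\eps^{-1}\log n)$ samples. The total time is $n^{O(\log(1/\eps))}\poly(L)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Replacing $x_i$ by $W^{1/2}x_i$ maps $\cQ$ to $W^{1/2}\cQ W^{1/2}$, so we may assume $W=I$. For $t>0$, let $\eta=\eps t/d$ and
\[
\mathcal K_t=\{A\in\cQ:\ A\succeq\eta I,\ \cost(A)\le t\}.
\]
This convex set lies in the Frobenius ball of radius $\sqrt d\,t$ in the space of symmetric matrices. Let $A^\star$ be an optimal bound. Every $A$ within Frobenius distance $\eta$ of $A^\star+2\eta I$ satisfies $A^\star+\eta I\preceq A\preceq A^\star+3\eta I$. Such a matrix lies in $\cQ$ and has cost at most $\OPT+3\eps t$. So $\mathcal K_t$ contains a ball of radius $\eta$ whenever $\OPT\le(1-3\eps)t$.

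We run the ellipsoid method for $\mathcal K_t$. If a query $A$ violates $A\succeq\eta I$ or $\cost(A)\le t$, we separate it directly. Otherwise we set $B=(1+3\eps)A$ and apply Lemma~\ref{lem:test} to the features $B^{-1/2}x_i$.
\begin{itemize}
\item If the test returns $v$, let $u=B^{-1/2}v$. Every $A'\in\cQ$ satisfies
\[
u^\top A'u\ge2\Lambda(u)\ge(1-\eps)u^\top Bu\ge(1+\eps)u^\top Au .
\]
Since $u^\top Au>0$, the matrix $uu^\top$ defines a hyperplane separating $A$ from $\mathcal K_t$.
\item If the test accepts, we declare \emph{success} and return $(1+\eps)B$. Unless the test erred, this matrix lies in $\cQ$. Its cost is at most $(1+\eps)(1+3\eps)t$.
\end{itemize}
If there is no success after $O(d^4\log(d/\eps))$ queries, we declare \emph{failure}. By Fact~\ref{fact:ellipsoid}, failure implies $\OPT>(1-3\eps)t$.

It remains to choose $t$. Expanding at $v=0$ shows that every $A\in\cQ$ dominates the covariance $\sum_ip_ix_ix_i^\top\ne0$. Hoeffding's lemma gives $\max_i\|x_i\|^2I\in\cQ$. Hence $2^{-\poly(L)}\le\OPT\le2^{\poly(L)}$, and we know values of $t$ at which the procedure must fail and must succeed. Binary search between them over the powers of $1+\eps$ finds $t$ with failure at $t$ and success at $(1+\eps)t$. The matrix from the successful run has cost at most
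\[
\frac{(1+\eps)^2(1+3\eps)}{1-3\eps}\,\OPT=(1+O(\eps))\,\OPT .
\]
The algorithm makes $\poly(L,\log(1/\eps))$ tests. We divide $\beta$ by this number and $\eps$ by a constant. Factors polynomial in $\log(1/\eps)$ are absorbed in $n^{O(\kappa)}$. \qed

\section{Appendix of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:discrete}}

Let $\mathcal B$ be the ball of radius $6\sqrt d$, and let $f_{\mathcal B}(v)=\E[(h\mathbf 1_{\mathcal B})(v+Z)]$. Then $f_{\mathcal B}\le f$ everywhere. For $\|v\|\le\sqrt d$, Gaussian concentration gives
\[
f(v)-f_{\mathcal B}(v)\le e^d\Pr(\|Z\|>5\sqrt d)\le e^{-7d}.
\]
Let $\mu=(2\pi)^{-d/2}\int_{\mathcal B}h$. Since $(2\pi)^{-d/2}e^{-18d}\,\mathrm{vol}(\mathcal B)\le\Pr(Z\in\mathcal B)\le1$, we have $\mu\le e^{19d}$. If $X$ has density proportional to $h\mathbf 1_{\mathcal B}$, then $f_{\mathcal B}(v)=\mu\,\E e^{-\|v-X\|^2/2}$. We set $\hat f(v)=\frac\mu n\sum_ie^{-\|v-x_i\|^2/2}$.

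The Gaussian kernel is positive definite, so $e^{-\|v-x\|^2/2}=\ip{\chi(v)}{\chi(x)}$ for unit vectors $\chi(\cdot)$ in a Hilbert space. Before rounding,
\[
\E\sup_v|\hat f(v)-f_{\mathcal B}(v)|\le\mu\,\E\Big\|\frac1n\sum_i\chi(x_i)-\E\chi(X)\Big\|\le\frac\mu{\sqrt n}\le e^{-4d}.
\]
By Markov's inequality, the supremum is at most $e^{-3d}$ with probability at least $1-e^{-d}$. The kernel is $1$-Lipschitz, so rounding changes $\hat f$ by at most $e^{-3d}$. Finally, $2e^{-3d}+e^{-7d}\le e^{-2d}$. \qed

\subsection{Encoding a Formula}\label{app:encode}

Consider a CNF formula with $N$ variables and $M$ clauses of width at most four. Fix $b\ge1$, and let
\[
d=\lceil N/b\rceil,\qquad R=2^b,\qquad G=e^{90R^2}.
\]
Split the variables into $d$ blocks of size at most $b$. A number $a\in\{0,\dots,R-1\}$ assigns truth values to a block through its binary digits, with $a=0$ setting all of them to false. We use the normalized Fej\'er kernel
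\[
K(t)=\frac1{R^2}\Big|\sum_{k=0}^{R-1}e^{2\pi\mathrm ikt}\Big|^2=\sum_{|k|<R}\frac{R-|k|}{R^2}\cos(2\pi kt).
\]
The first expression gives $K\ge0$ and $K(0)=1$. The second gives $\sum_{a=0}^{R-1}K(t-a/R)=1$ and $K(t)\ge1-2\pi^2R^2t^2$.

A point $v\in\R^d$ defines a random assignment in which block $l$ independently takes the value $a$ with probability $K(v_l-a/R)$. Let $g_j(v)$ be the probability that clause $j$ is violated, and let $g=\sum_jg_j$. This function has period $1$ in each coordinate. Every deterministic assignment arises from a point of $[0,1]^d$. So the minimum of $g$ over $\R^d$ is the least number of clauses violated by an assignment, and it is attained at a point $v^\circ$ with $\|v^\circ\|\le\sqrt d$.

Each $g_j$ is a trigonometric polynomial in at most four coordinates, with values in $[0,1]$. It has at most $(2R)^4$ nonzero Fourier coefficients, each of modulus at most $1$, at frequencies $\mathbf k$ with $\|\mathbf k\|^2\le4R^2$. Define $\tilde g_j$ by multiplying the coefficient at $\mathbf k$ by $e^{2\pi^2\|\mathbf k\|^2}$, and let $\tilde g=\sum_j\tilde g_j$. Then $\tilde g_j$ is real and depends only on the blocks that meet clause $j$. Since $\E e^{2\pi\mathrm i\ip{\mathbf k}Z}=e^{-2\pi^2\|\mathbf k\|^2}$,
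\begin{equation}\label{eq:deconv}
\E\tilde g(v+Z)=g(v),\qquad|\tilde g_j|\le(2R)^4e^{8\pi^2R^2}\le G .
\end{equation}

In both proofs below, $h$ is an elementary function of $\tilde g$. It is $e^{O(d)}$-Lipschitz and can be evaluated to $O(d)$ bits in time $e^{O(d)}$. Rejection sampling from the uniform distribution on the ball therefore produces the instance of Lemma~\ref{lem:discrete} in time $e^{O(d)}$, up to an error $o(1)$ in total variation. The instance has bit length $O(nd^2)$. We assume throughout that $N$ is sufficiently large.

\subsection{Proof of Theorem~\ref{thm:eth}}

Start from a 3-CNF formula without repeated clauses. Introduce a new variable $y$, add the literal $\neg y$ to every clause, and add the unit clause $y$. This preserves satisfiability, and the all-false assignment now violates exactly one clause. Let the new formula have $N$ variables and $M=O(N^3)$ clauses.

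Encode it with $b=\lfloor\frac\alpha3\log_2N\rfloor$. Then $d=\Theta(N/\log N)$ and $\log G=O(N^{2\alpha/3})=o(d^\alpha)$. Let
\[
\gamma=\frac1{2(MG+1)},\qquad h=1+\gamma(1-\tilde g)\in[\tfrac12,\tfrac32].
\]
By \eqref{eq:deconv}, $f=1+\gamma(1-g)$. Since $g(0)=1$, we have $f=1$ on $\mathbb Z^d$. If the formula is unsatisfiable, then $f\le1$ everywhere. If it is satisfiable, then $f(v^\circ)=1+\gamma$.

Apply Lemma~\ref{lem:discrete} and assume that its conclusion holds. We have $\gamma=\exp(-o(d^\alpha))$ and $\eps\le\exp(-d^\alpha)$, so
\begin{equation}\label{eq:scales}
\eps+e^{-d/3}=o(\gamma/d^3).
\end{equation}
Also $n=2^{O(N/\log N)}$, so $n^{o(\log\log n)}\poly(L)=2^{o(N)}$. It remains to show that each task decides satisfiability.

\textbf{Mode finding.} Let $v$ satisfy $\Delta(v)\le\eps$ for the KDE. In the satisfiable case,
\[
f(v)\ge e^{-\eps}(1+\gamma-e^{-2d})-e^{-2d}\ge1+\gamma/2,
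\]
so $g(v)\le1/2$. In the unsatisfiable case, $g(v)\ge1$. Evaluating $g(v)$ distinguishes the two.

\textbf{Largest eigenvalue.} Let $p_i\propto e^{-\|x_i\|^2/2}$, rounded to rational probabilities with relative error at most $e^{-3d}$. Then, uniformly in $v$,
\begin{equation}\label{eq:Lam}
\Lambda(v)=\tfrac12\|v\|^2+\log\hat f(v)-\ip v{\bar x}+O(e^{-2d}),
\end{equation}
where the error term contains the rounding and $-\log\hat f(0)$.

We first bound $\bar x$. Suppose that $y$ lies in block $l$. The unit clause is violated when this block takes the value $0$, so $g(v)\ge K(v_l)\ge1-2\pi^2R^2\|v\|^2$. Since $\gamma\le1/G$, this gives $f(v)\le1+\frac12\|v\|^2$. By Jensen's inequality $\Lambda\ge0$, so \eqref{eq:Lam} implies $\ip v{\bar x}\le\|v\|^2+O(e^{-2d})$. Taking $v=\bar x/2$ gives $\|\bar x\|=O(e^{-d})$.

In the satisfiable case, \eqref{eq:Lam} gives $\Lambda(v^\circ)\ge\frac12\|v^\circ\|^2+\gamma/2$. Since $\|v^\circ\|^2\le d$,
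\begin{equation}\label{eq:yes}
\sigma^2\ge1+\gamma/d .
\end{equation}
In the unsatisfiable case, \eqref{eq:Lam} and $2\|v\|\le1+\|v\|^2$ give $\Lambda(v)\le\frac s2\|v\|^2+O(e^{-d})$ for all $v$, with $s=1+O(e^{-d})$. For the features $(x_i-\bar x)/\sqrt s$ this says that $\Phi^\star=O(e^{-d})$. Lemma~\ref{lem:gap} then implies
\begin{equation}\label{eq:no}
\sigma^2\le1+O(e^{-d/3}).
\end{equation}
By \eqref{eq:scales}, a $(1+\eps)$-approximation of $\OPT=\sigma^2$ distinguishes \eqref{eq:yes} from \eqref{eq:no}.

\textbf{Trace.} We use the same instance. In the unsatisfiable case, \eqref{eq:no} gives $\OPT\le d+O(de^{-d/3})$. In the satisfiable case, take any $A\in\cQ$, and let $\zeta=e^{-d/2}$ and $E=A-(1-\zeta)I$. For $v=e_k$ and for $v=e_k\pm e_l$ with $k\ne l$, we have $f(v)=1$. So \eqref{eq:Lam} gives $v^\top Av\ge2\Lambda(v)\ge(1-\zeta)\|v\|^2$, that is, $v^\top Ev\ge0$.

It follows that $E_{kk}\ge0$ and $2|E_{kl}|\le E_{kk}+E_{ll}$. Every entry of $E$ is thus at most $\tr E$ in absolute value. Since $\lambda_{\max}(A)\ge\sigma^2$, \eqref{eq:yes} gives
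\[
d\tr E\ge\lambda_{\max}(E)\ge\gamma/d .
\]
Hence $\OPT\ge d(1-\zeta)+\gamma/d^2$. By \eqref{eq:scales}, a $(1+\eps)$-approximation again distinguishes the two cases. \qed

\subsection{Proof of Theorem~\ref{thm:gapeth}}

Take a formula as in the promise of Definition~\ref{def:eth}, and encode it with a constant $b$ to be chosen below. Let
\[
\gamma=\frac\xi{2\tau^2bG^2},\qquad h=e^{-\gamma\tilde g},\qquad\Gamma=\frac{\gamma\xi N}2,\qquad\omega=\frac{\xi^2}{8\tau^2G^2}.
\]
Since $M\le\tau N$, we have $|\gamma\tilde g|\le\gamma\tau NG\le d$, so Lemma~\ref{lem:discrete} applies. Since $N\le bd\le2N$, we also have $\omega d\le\Gamma\le d$.

Each block meets at most $\tau b$ clauses, so changing one coordinate changes $\tilde g$ by at most $2\tau bG$. Moreover, $\gamma^2(2\tau bG)^2d/8\le\gamma^2\tau^2bG^2N=\Gamma$. Jensen's inequality, Fact~\ref{fact:mcd} and \eqref{eq:deconv} therefore give
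\begin{equation}\label{eq:sandwich}
-\gamma g(v)\le\log f(v)\le-\gamma g(v)+\Gamma\qquad\text{for all }v .
\end{equation}

Let $b$ be the largest integer for which $\omega\ge100\delta$. Since $G^2=\exp(180\cdot4^b)$, such a $b\ge1$ exists for small $\delta$, and $b=\Theta(\log\log(1/\delta))$. Since $n\le e^{47d}$, we have $\delta\log n\le0.47\,\Gamma$.

Let $v$ satisfy $\Delta(v)\le\delta\log n$ for the KDE. If the formula is satisfiable, then $f(v^\circ)\ge1$ by \eqref{eq:sandwich}, and so
\[
f(v)\ge e^{-0.47\,\Gamma}(1-e^{-2d})-e^{-2d}\ge e^{-\Gamma/2}.
\]
The upper bound in \eqref{eq:sandwich} then gives $g(v)\le3\Gamma/(2\gamma)=\frac34\xi N$. In the other case of the promise, $g(v)\ge\xi N$ for every $v$. Evaluating $g(v)$ thus solves the promise problem.

If the mode-finding algorithm runs in time $O(n^k)$, the whole procedure takes time $\exp(O((k+1)N/b))$. Gap-ETH forces $k+1=\Omega(b)$, which gives $k=\Omega(\log\log(1/\delta))$ for small $\delta$. A polynomial-time algorithm with factor $n^{o(1)}$ would have one fixed exponent $k$ for all $\delta>0$, which is impossible. \qed

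\end{document}
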